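# A Dichotomy for Sets with Symbolic Cardinalities

Claude

*Autonomous unpublished manuscript*

## PTIME and NP-Complete Extensions of Set Inclusion by Homogeneous Atoms

## Abstract

Invariants of data structures often relate the sizes of sets without fixing them, as in $|X|=|Y|$ or $|X\cap Y|\le 2|Z|$. Satisfiability of such constraints is NP-complete, and a few polynomial-time fragments are known. This paper classifies an infinite family of fragments.

A fragment is given by a finite list of atoms. Each atom is a linear equation or inequality between cardinalities of set expressions, with arbitrary integer coefficients and no constant term. The list must contain set inclusion, and the input is a conjunction of atoms and negated atoms.

Our first result concerns expressions built from union, intersection and difference. Satisfiability is in polynomial time if all atoms lie in one of three explicit classes, and it is NP-complete otherwise. Our second result concerns lists that also contain the atom $X=Y^c$, and whose atoms may use complement freely. The same dichotomy holds there, with a single polynomial-time class. Both results also classify entailment.

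## 1. Introduction

Marnette, Kuncak and Rinard [12] asked which constraints on sets and their cardinalities admit polynomial-time satisfiability and entailment. They identified several causes of NP-hardness and obtained a tractable class, the i-trees, in which every size bound is a constant.

**Symbolic cardinalities.** Their paper is also motivated by constraints that compare one size with another. These belong to QFBAPA, the quantifier-free Boolean algebra with Presburger arithmetic, which is now known to be NP-complete [9]. Tractable logics of size comparison were later found one at a time: one with complement [13], one with intersection, and one with union [8]. This leaves the question of what else is tractable. An atom can mention any number of sets and can give each Venn region its own coefficient, so there are infinitely many candidates.

**The difficulty.** The usual hardness proofs prescribe sizes, for example by placing disjoint singletons in a set of size three [12, Theorem 2]. Our inputs contain no numbers, and every model can be scaled. Moreover, the negation of an inequality is strict, so a fragment need not contain any equation between sizes.

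We prove the following.

- **Three polynomial-time classes without complement.** A finite list of homogeneous, complement-free atoms that contains inclusion is tractable if it fits in the linear class, the intersection class or the union class. Every other such list is NP-complete (Theorem 1).
- **One polynomial-time class with complement.** If the list contains both inclusion and $X=Y^c$, it is tractable when its atoms are 2-CNF conditions or compare the sizes of two possibly complemented variables. Otherwise it is NP-complete (Theorem 2).

The algorithms are small extensions of known ones. The contribution is the proof that, unless P = NP, there are no other tractable cases. Its main step shows that two crude bounds on size ratios, one from above and one from below, suffice to prescribe sizes with inverse-polynomial accuracy.

Throughout, atoms may be negated. We do not treat additive constants, divisibility or integer variables.

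Section 2 states the theorems, Section 3 gives the algorithms, and Sections 4 and 5 prove hardness. Two longer proofs are in the Appendix.

## 2. Atoms and Vocabularies

$$
\begin{aligned}
A &::= T\le 0 \;\mid\; T=0\\
T &::= k\,|B| \;\mid\; T+T \qquad (k\in\mathbb Z)\\
B &::= S \mid \mathbf 0 \mid B\cup B\mid B\cap B\mid B\setminus B \mid \mathbf 1\mid B^c
\end{aligned}
$$

**Figure 1.** Homogeneous atoms

Variables denote subsets of an arbitrary finite universe $\mathbf 1$. Inclusion is the atom $|X\setminus Y|=0$, and other Boolean equations are written similarly.

A *vocabulary* $\mathcal A$ is a finite set of atoms. A *literal* is an atom of $\mathcal A$ or its negation, with arbitrary variables, possibly repeated, as arguments. The problem $\mathrm{SAT}(\mathcal A)$ asks whether a conjunction of literals has a model. It is in NP by [9].

**Profiles.** Consider an atom with term $T$ and variables $S_1,\dots,S_r$. The *pattern* of an element is the set of indices $i\in[r]$ for which it lies in $S_i$. The *Venn vector* $\mu$ counts the elements of each pattern. There is a unique function $\ell$ on patterns, the *profile*, such that
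$$T=\langle \ell,\mu\rangle=\sum_u\ell(u)\mu(u).$$
A pattern is *positive*, *negative* or *zero* according to its value under $\ell$, and $Z$ denotes the set of zero patterns. We identify terms that have the same profile.

The atom is *complement-free* if $\ell(\emptyset)=0$. Equivalently, it can be written without $\mathbf 1$ and complement.

The atom is *numerical* if $\ell$ takes both signs, and *Boolean* otherwise. We discard atoms that are always true. Every remaining Boolean atom says that all elements have their pattern in $Z$.

| Class | Boolean atoms: $Z$ is closed under | Numerical atoms: $T$ equals |
|---|---|---|
| LIN | $\cap$ and $\cup$ | $\sum_i k_i\lvert S_i\rvert$ |
| MEET | $\cap$ | $k\big(\lvert\bigcap_{i\in A}S_i\rvert-\lvert\bigcap_{i\in B}S_i\rvert\big)$ |
| JOIN | $\cup$ | $k\big(\lvert\bigcup_{i\in A}S_i\rvert-\lvert\bigcup_{i\in B}S_i\rvert\big)$ |
| SIGN | coordinatewise majority | $k(\lvert t\rvert-\lvert t'\rvert)$, where $t,t'$ are variables or their complements |

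**Figure 2.** The four classes. The first three contain only complement-free atoms.

THEOREM 1. *Let $\mathcal A$ be a vocabulary of complement-free atoms that contains inclusion. If $\mathcal A$ is contained in* LIN, *in* MEET *or in* JOIN, *then $\mathrm{SAT}(\mathcal A)$ is in* P. *Otherwise it is NP-complete.*

THEOREM 2. *Let $\mathcal A$ be a vocabulary that contains inclusion and $X=Y^c$. If $\mathcal A$ is contained in* SIGN, *then $\mathrm{SAT}(\mathcal A)$ is in* P. *Otherwise it is NP-complete.*

Both criteria can be read off the profiles. Literals are closed under negation, so entailment between conjunctions of literals is in P in the tractable cases and coNP-complete in the others.

For example, inclusion together with either one of
$$2|X\cap Y|\le |X|,\qquad |X\setminus Y|\le|X'\setminus Y'|$$
is NP-complete. The negation of the first atom says that most $X$ are $Y$.

**Preliminaries.** A conjunction of literals is a homogeneous rational system in the sizes of the Venn regions. A real solution gives a rational one, and hence an integer one. We therefore allow models made of measurable sets with real sizes. Likewise, we allow real Venn vectors, and $\delta_u$ denotes one unit of pattern $u$. The *closure* of a conjunction is obtained by replacing $>$ with $\ge$.

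Let $\ell$ be the profile of a numerical atom and let $f=\pm\ell$. We define a literal $f\unrhd0$. If the atom is an equation, it is the atom itself. Otherwise it is whichever of $T\le0$ and $T>0$ implies $\langle f,\mu\rangle\ge0$. It has two properties.

- It implies $\langle f,\mu\rangle\ge0$.
- Every Venn vector in its closure satisfies it after an arbitrarily small *correction*, which adds elements of a pattern with $f>0$. No correction is made when the literal is not strict.

A *gadget* is a conjunction of literals whose auxiliary variables are fresh at each use.

## 3. Polynomial-Time Algorithms

LEMMA 1. *If $\mathcal A\subseteq$* LIN, *then $\mathrm{SAT}(\mathcal A)$ is in* P.

*Proof.* A family of patterns that contains $\emptyset$ and is closed under $\cap$ and $\cup$ is defined by conditions $S_i\subseteq S_j$ and $S_i=\emptyset$. Collect these conditions from the positive Boolean literals.

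Let $P$ be the cone of size vectors $p\ge0$ that satisfy $p_X\le p_Y$ for each inclusion, $p_X=0$ for each emptiness condition, and the closures of the numerical literals other than disequations. Proceed as follows.

1. Reject if the term of a negated numerical atom vanishes on all of $P$.
2. For each inclusion $X\subseteq Y$ with $p_X=p_Y$ on $P$, add $Y\subseteq X$. If $p_X=0$ on $P$, add $X=\emptyset$.
3. Reject if the conditions imply a Boolean atom that occurs negated. Otherwise accept.

These steps are sound, and linear programming performs them in polynomial time.

Suppose that the procedure accepts. Choose $p$ in the relative interior of $P$ at which no term from step 1 vanishes. For each $X$ not declared empty, create $\varepsilon$ units that lie in exactly the variables reachable from $X$ along inclusions. These elements violate every condition that is not implied, so the negated Boolean atoms hold.

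For small $\varepsilon$, the sizes still needed to reach $p$ are nonnegative and respect all conditions. Realize them by a chain of sets on new elements. ∎

The other classes use the procedure in Figure 3, which follows the reasoning in [8, 13].

> **proc Saturate**
> 1. Let $\Theta$ be the clauses expressing the positive Boolean literals.
> 2. Let $\preceq$ be the least preorder on set terms such that $t\preceq t'$ whenever $\Theta$ implies $t\subseteq t'$, or a numerical literal says that $|t|$ is at most, less than, or equal to $|t'|$.
> 3. If $t'\preceq t$, and $\Theta$ implies $t\subseteq t'$ but not $t'\subseteq t$, add $t'\subseteq t$ to $\Theta$ and go to step 2.
> 4. Reject if a negated numerical atom compares $\preceq$-equivalent terms, or if $\Theta$ implies a Boolean atom that occurs negated. Otherwise accept.

**Figure 3.** The procedure for MEET, JOIN and SIGN

LEMMA 2. *If $\mathcal A\subseteq$* MEET *or $\mathcal A\subseteq$* JOIN, *then $\mathrm{SAT}(\mathcal A)$ is in* P.

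*Proof.* For JOIN, first complement all variables. In both cases $\Theta$ is then a Horn formula, and the set terms are the intersections occurring in numerical literals. Saturate is sound and runs in polynomial time.

Suppose that it accepts. Start with one element witnessing each negated Boolean atom, whose memberships satisfy $\Theta$. Extend $\preceq$ to a linear order on its equivalence classes. The terms that $\Theta$ forces to be empty, if any, form the first class, and they keep size zero.

Process the other classes in increasing order. For a term $t$, consider an element whose memberships form the least model of $\Theta$ that makes $t$ true. It lies in a term $t'$ exactly when $\Theta$ implies $t\subseteq t'$. By step 3, such a $t'$ either belongs to a later class or equals $t$ under $\Theta$.

By adding such elements, we can raise all terms of the current class to a common size above all earlier sizes. The earlier sizes do not change. The final sets satisfy every literal. ∎

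LEMMA 3. *If $\mathcal A\subseteq$* SIGN, *then $\mathrm{SAT}(\mathcal A)$ is in* P.

*Proof.* Now $\Theta$ is a 2-CNF formula, and the set terms are all variables and their complements. We add two sound rules to step 2:

- $t\preceq t'$ gives $t'^c\preceq t^c$;
- all terms equivalent to their own complement are equivalent to each other.

Call the latter terms *middle*.

Suppose that Saturate accepts. If $\Theta$ is unsatisfiable, there are no negated atoms and the empty universe is a model.

Otherwise order the classes linearly, and call a term *small* if its class precedes that of its complement. The small terms are closed downward under $\preceq$. Implications between middle terms are equivalences, by step 3. We therefore satisfy $\Theta$ by making all small terms false and choosing freely between each group of equal middle terms and its complement. Call these the *default* assignments.

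Let $t$ be a small term consistent with $\Theta$. Make all its consequences true, and use a default assignment elsewhere. This satisfies the 2-CNF formula $\Theta$, and the only true small terms are consequences of $t$. So we can add witnesses and process the small classes as in Lemma 2.

Finally, add enough default elements to make every small term smaller than half the universe. Choose them so that every middle term is exactly half. ∎

## 4. Sources of NP Hardness

In this section $\mathcal A$ is complement-free, contains inclusion, and lies in none of LIN, MEET and JOIN.

FACT 1 (Schaefer [15]). *Satisfiability of conjunctions over a finite set of Boolean relations, with the constants 0 and 1 allowed as arguments, is NP-complete unless all the relations are Horn, all are dual Horn, all are 2-CNF, or all are affine.*

The first three properties are equivalent to closure under $\cap$, $\cup$ and majority, respectively.

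LEMMA 4. *If all atoms of $\mathcal A$ are Boolean, then $\mathrm{SAT}(\mathcal A)$ is NP-hard.*

*Proof.* Inclusion is not affine. A majority-closed relation that contains $\emptyset$ is closed under $\cap$. Hence Fact 1 gives hardness for the zero sets.

Given an instance, replace the constants 1 and 0 by variables $I$ and $J$, and add $I\not\subseteq J$. A satisfying assignment gives a model with one element. Conversely, any element of $I\setminus J$ gives a satisfying assignment. ∎

From now on $\mathcal A$ has a numerical atom.

### 4.1 Normalizing the Vocabulary

Apart from one negated inclusion, we use Boolean atoms only positively. We may therefore project away the variables that such an atom forces to be empty. This does not affect membership in the classes. So we assume $\bigcup Z=[r]$ for every Boolean atom.

A numerical atom has

- *type 1* if some positive pattern and some negative pattern are comparable under inclusion;
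- *type 2* if it is not of type 1 and $\ell(u)\ne-\ell(v)$ for some positive $u$ and negative $v$;
- *type 3* otherwise.

Let $u$ be positive and $v$ negative in an atom of type 2 or 3. The patterns $u\cap v$, $u\cup v$ and $[r]$ are comparable with both, so they are zero.

Take fresh variables with $J\subseteq X,Y\subseteq I$. Substitute $I$ on $u\cap v$, $X$ on $u\setminus v$, $Y$ on $v\setminus u$, and $J$ elsewhere. The term becomes
$$\ell(u)\,|X\setminus Y|+\ell(v)\,|Y\setminus X|.\tag{1}$$

An atom of type 2 is in none of the three classes. Numerical profiles in MEET and JOIN take only the values $0,\pm k$. A linear profile would satisfy $\ell(u)+\ell(v)=\ell(u\cap v)+\ell(u\cup v)=0$. *If $\mathcal A$ has an atom of type 2, we keep only that atom and inclusion.*

LEMMA 5. *If the zero set of an atom of type 3 is closed under $\cap$ and $\cup$, then its term is $k(|S_i|-|S_j|)$.*

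*Proof.* The zero set is a lattice containing $\emptyset$ and $[r]$. Its complement is therefore a union of sets $E_{ij}=\{u: i\in u,\ j\notin u\}$. Each of these has a least element, so its patterns share one sign.

Let $E_{ij}$ be positive and $E_{i'j'}$ negative. The patterns $\{i\}$ and $[r]\setminus\{j'\}$ are incomparable, so $j'=i$. Likewise $i'=j$. Thus exactly one positive and one negative set occur. In type 3, all nonzero values have the same magnitude. ∎

### 4.2 Bounding Ratios

Call $\mathcal A$ *floating* if every profile vanishes on the full pattern, and *anchored* otherwise. In a floating vocabulary, adding the same new elements to all sets preserves every literal. Sizes must then be measured from an origin.

Let $O$ be a distinguished variable in the floating case, and the empty set in the anchored case. Write $\|X\|=|X\setminus O|$.

DEFINITION 1. *Consider sets $O\subseteq X\subseteq Y$.*

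- *An* upper gadget *with rational constant $C>1$ implies $\|Y\|\le C\|X\|$. It can be satisfied whenever $\|Y\|<C\|X\|$.*
- *A* lower gadget *with rational constant $c>1$ implies $\|Y\|\ge c\|X\|$. It can be satisfied whenever $\|Y\|>c\|X\|>0$.*

*In the floating case, satisfiability is required only when $|O|$ is large enough.*

LEMMA 6. *$\mathcal A$ has an upper gadget and a lower gadget.*

The proof is in Appendix A.1. The upper gadget exists because $\mathcal A$ is not contained in MEET, and the lower gadget because it is not contained in JOIN.

### 4.3 Prescribing Sizes

These gadgets need not fix any ratio in an individual model. We obtain accurate ratios by averaging over many scales.

LEMMA 7. *Fix a finite set $\Sigma$ of positive rationals and a number $\Lambda$. Let $\Phi$ be a conjunction of positive Boolean literals and literals $f\unrhd0$, with a target size from $\Sigma$ for each variable. Given $\Phi$ and a sufficiently large $m$ in unary, one can construct in polynomial time an instance $\Psi$ of $\mathrm{SAT}(\mathcal A)$ with the following properties.*

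1. *If $\Phi$ has a model inside a set of size $\Lambda$, with all sizes within $1/m$ of their targets, then $\Psi$ is satisfiable.*
2. *If $\Psi$ is satisfiable, then the closure of $\Phi$ has a model with all sizes within $O(1/m)$ of their targets. The implied constant does not depend on $\Phi$.*

*Proof.* Chaining gadgets replaces their constants by powers. We may thus assume $c\sigma,C\sigma\ge4\max(\Lambda,1)$ for all $\sigma\in\Sigma$.

Put $q=1+1/m$. Let $\alpha$ be greatest with $q^\alpha<C$, and let $\beta$ be least with $q^\beta>c$. For a target $\sigma$, let $j^-$ be greatest and $j^+$ least such that
$$q^{j^-}<C(\sigma-1/m),\qquad q^{j^+}>c(\sigma+1/m).$$
All these exponents are $\Theta(m)$. The instance $\Psi$ consists of the following parts.

- A chain $O\subseteq R_0\subseteq\dots\subseteq R_{2m^2}$ with $\|R_0\|>0$. The last condition is $R_0\not\subseteq O$ in the floating case, and $R_0\not\subseteq J$ for a fresh $J$ in the anchored case.
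- Upper gadgets on the pairs $(R_j,R_{j+\alpha})$, and lower gadgets on the pairs $(R_j,R_{j+\beta})$.
- For each $0\le t<m^2$, a copy $\Phi_t$ of $\Phi$ whose variables contain $O$.
- For each variable $V_t$ of $\Phi_t$, an inclusion and an upper gadget on $(V_t,R_{t+j^-})$, and an inclusion and a lower gadget on $(V_t,R_{t+j^+})$.

For property 1, let $R_j\setminus O$ be the interval $[0,q^j]$. Scale the given model by $q^t$, place it in $[0,\Lambda q^t]$, and add $O$ to each set. This satisfies $\Phi_t$. The choice of exponents makes every gadget satisfiable, provided that $O$ is large in the floating case.

For property 2, take a model of $\Psi$ and put $x_j=q^{-j}\|R_j\|$. The constraints on the chain give
$$x_{j+1}\ge x_j/q,\qquad x_{j+\beta}\ge x_j/q,\qquad x_{j+\alpha}\le qx_j .$$
An index $j\le m^2+O(m)$ can be written as $i\beta+e$ and as $i'\alpha-e'$, where $i,e,i',e'$ are nonnegative and $O(m)$. Hence
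$$q^{-i-e}x_0\le x_j\le q^{i'+e'}x_0 .$$
So all these $x_j$ are within a constant factor of $x_0>0$. Put $N=\sum_{t<m^2}x_t$. Shifting this sum by $j=O(m)$ changes only $O(m)$ of its $m^2$ terms, so
$$\sum_{t<m^2}x_{t+j}=(1+O(1/m))\,N.\tag{2}$$

Remove $O$ from the model of $\Phi_t$, which changes the value of no term. Scale the result by $q^{-t}/N$, and form the disjoint union over all $t$. By linearity, this union satisfies the closure of $\Phi$.

The gadgets attached to a variable $V$ with target $\sigma$ give
$$\frac{q^{j^-}}{C}\,x_{t+j^-}\le q^{-t}\|V_t\|\le\frac{q^{j^+}}{c}\,x_{t+j^+}.$$
Both fractions are $\sigma+O(1/m)$. Summing over $t$ and using (2), we find that $V$ has size $\sigma+O(1/m)$ in the union. ∎

### 4.4 Forcing Disjointness

We now use an atom outside LIN.

LEMMA 8. *There are a literal $L(S_1,\dots,S_r)$, either positive Boolean or of the form $f\unrhd0$, and positive rational sizes $p_1,\dots,p_r$, with the following property. The closure of $L$ has a model with these sizes, but in no such model do the sets form a chain.*

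*Proof.* Take an atom outside LIN, with profile $\ell$. Let $\bar\mu$ be the Venn vector of the chain whose sets have the same sizes as in $\mu$. It depends continuously on $\mu$. We find a rational $\mu$ with
$$\langle\ell,\mu\rangle=0\ne\langle\ell,\bar\mu\rangle.$$

*Type 1.* Take a maximal chain of patterns containing both signs. Let $\lambda$ be the linear profile that agrees with $\ell$ on it, and choose $a$ with $\ell(a)\ne\lambda(a)$. There is a vector $\nu$ supported on the chain, with all weights above 1, such that $\langle\ell,\nu\rangle=-\ell(a)$. Put $\mu=\nu+\delta_a$.

Adding $\delta_a$ does not change the order of the sizes, so $\bar\mu$ is supported on the same chain. Hence $\langle\ell,\bar\mu\rangle=\langle\lambda,\mu\rangle=\lambda(a)-\ell(a)\ne0$.

*Type 2.* Put $\mu=|\ell(v)|\delta_u+\ell(u)\delta_v$, where the two weights differ. Then $\bar\mu$ is supported on the zero patterns $u\cap v$ and $u\cup v$, and on exactly one of $u$ and $v$.

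*Type 3 or Boolean.* By Lemma 5, or by the definition of LIN, there are zero patterns $w,w'$ whose intersection or union is nonzero. The intersection and the union do not have opposite signs. Put $\mu=\delta_w+\delta_{w'}$.

In each case, add a small multiple of a Venn vector of value zero in which every set is nonempty. One exists because $\ell$ takes both signs or $\bigcup Z=[r]$. For a Boolean atom, let $L$ be the atom. For a numerical atom, let $L$ be $f\unrhd0$, with the sign chosen so that $\langle f,\bar\mu\rangle<0$. ∎

**Proof of Theorem 1.** By Lemmas 1, 2 and 4, it remains to prove hardness in the presence of a numerical atom. We reduce from graph 3-colorability.

Take $L$ and $p$ from Lemma 8. Among the models of the closure of $L$ with sizes $p$, choose a rational one, $\mu^*$, that maximizes $\sum_{i<j}|S_i\cap S_j|$. Let $p_{ij}$ be its intersection sizes. It is not a chain, so we may assume that $S_1$ and $S_2$ are incomparable. Put
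$$o=p_{12},\qquad \gamma=\min(p_1,p_2)-o>0 .$$

The gadget $D(A,B)$ consists of:

- the literal $L(S_1,\dots,S_r)$, with targets $p_i$;
- the inclusions $A\subseteq S_1$ and $B\subseteq S_2$;
- for each $p_{ij}>0$, a variable with target $p_{ij}$ that is contained in $S_i$ and $S_j$.

Consider a model of its closure with sizes within $\eta$ of the targets. Each $|S_i\cap S_j|$ is at least $p_{ij}-\eta$. By linear programming duality, their sum is at most $\sum p_{ij}+O(\eta)$. Therefore
$$|A\cap B|\le o+O(\eta).\tag{3}$$

Given a graph, build $\Phi$ as follows. Take variables $K$ and $I$ with targets $o$ and $o+3\gamma$. If $o=0$, omit $K$ and read it as $\emptyset$. For each vertex $v$ and each $j\in\mathbb Z_3$, take a variable $A_{v,j}$ with target $o+\gamma$ and $K\subseteq A_{v,j}\subseteq I$. Impose $D(A_{v,j},A_{v,j'})$ for $j\ne j'$, and $D(A_{u,j},A_{v,j})$ for each edge $uv$. Let $\Psi$ be given by Lemma 7.

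Suppose that $\chi$ is a proper coloring. Divide $I\setminus K$ into three blocks of size $\gamma$. Let $A_{v,j}$ consist of $K$ and block $j+\chi(v)$. The two arguments of each gadget meet in exactly $K$, so they extend to a copy of $\mu^*$, corrected if necessary. All gadgets can draw their extra elements from one pool of constant size outside $I$. Thus $\Psi$ is satisfiable.

Conversely, suppose that $\Psi$ is satisfiable, and take the model given by Lemma 7. By (3), the two arguments of each gadget overlap in $O(1/m)$ outside $K$. Hence the three sets of a vertex cover all but $O(1/m)$ of $I\setminus K$, which has size $3\gamma+O(1/m)$.

Take $m$ to be a large constant multiple of the size of the graph. Then some element of $I\setminus K$ avoids all overlaps and is covered at every vertex. Color $v$ by the unique $j$ for which $A_{v,j}$ contains that element. This coloring is proper. ∎

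## 5. Vocabularies with Complement

With complement, an atom can compare a set with a fraction of the universe. This is one more source of hardness.

LEMMA 9. *Let $\mathcal A$ contain inclusion and $X=Y^c$, and let $0<c<1/2$ be rational. Suppose that a gadget implies $|X|\ge c|\mathbf 1|$ and can be satisfied whenever $|X|>c|\mathbf 1|$. Then $\mathrm{SAT}(\mathcal A)$ is NP-hard.*

The proof is in Appendix A.2.

**Proof of Theorem 2.** Lemma 3 gives the algorithm. For hardness, note that $X\subseteq X^c$ defines $\mathbf 0$. So we may substitute $\mathbf 0$, $\mathbf 1$ and complemented variables into atoms. A negated inclusion makes the universe nonempty. Take an atom outside SIGN.

*The atom is Boolean.* It is not 2-CNF. The relation $X=Y^c$ is neither Horn nor dual Horn, and inclusion is not affine. Fact 1 gives hardness as in Lemma 4.

*The atom is numerical and has a zero pattern.* For a zero pattern $w$, complement the variables indexed by $w$. The resulting atom $A_w$ is complement-free. Together with inclusion and disjointness, it forms a vocabulary whose problem reduces to $\mathrm{SAT}(\mathcal A)$. Disjointness is in neither LIN nor JOIN. So Theorem 1 gives hardness unless every $A_w$ is in MEET.

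Suppose that every $A_w$ is in MEET. Then each has a zero set closed under $\cap$. The identity
$$(a\triangle w)\cap(b\triangle w)=\mathrm{maj}(w,a,b)\triangle w$$
shows that $Z$ is closed under majority, and hence so is the zero set of each $A_w$.

Fix $w$, and let $A_w$ compare the intersections over index sets $A$ and $B$. These are incomparable, because the atom is numerical. If $B$ contained distinct indices $i$ and $j$, the zero patterns $B\setminus\{i\}$, $B\setminus\{j\}$ and $A\cup B$ would have the nonzero majority $B$. Thus $|B|=1$, and likewise $|A|=1$. The original atom is then in SIGN, a contradiction.

*The atom is numerical and has no zero pattern.* Suppose first that patterns $u,v$ of opposite signs satisfy $|\ell(u)|>|\ell(v)|$. Substitute so that elements of $X'$ get pattern $u$ and all others get pattern $v$. The term becomes $\ell(u)|X'|+\ell(v)|X'^c|$. One of the literals $\pm\ell\unrhd0$, together with $X'\subseteq X$, gives the gadget of Lemma 9.

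Otherwise $\ell$ takes only the values $\pm k$. Some pattern must have two neighbors of the opposite sign in the cube. Indeed, if none does, a sign change along one edge propagates to all parallel edges. The term is then $\pm k(|S_i|-|S_i^c|)$, which is in SIGN.

For disjoint sets $B$ and $B'$, substitute so that their elements get these two neighbors and all other elements get the pattern itself. The term becomes $\pm k(|\mathbf 1|-2|B|-2|B'|)$. On three pairwise disjoint sets, impose the literals that imply
$$|B|+|B'|\le\tfrac12|\mathbf 1|,\qquad |X'|+|B|\ge\tfrac12|\mathbf 1|,\qquad |X'|+|B'|\ge\tfrac12|\mathbf 1| .$$
They imply $|X'|\ge|\mathbf 1|/4$, and they have models attaining or approaching this bound. With $X'\subseteq X$, Lemma 9 applies for $c=1/4$. ∎

## 6. Related Work

***Boolean algebras with cardinalities.*** The search for tractable fragments, and the use of disjointness to encode colorings, come from [12]. That paper restricts the shape of a constraint, whereas we restrict its atoms, so its i-trees and our classes are incomparable. Kuncak and Rinard [9] placed QFBAPA in NP. Pratt-Hartmann [14] proved NP-completeness for the syllogistic with numerical quantifiers.

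***Logics of size comparison.*** The closest earlier results are the polynomial-time logics of Moss [13] and of Kisby, Blanco, Kruckman and Moss [8]. Our classes SIGN, MEET and JOIN are essentially these logics, with the Boolean atoms described by closure properties. Theorems 1 and 2 show that, unless P = NP, they are maximal in their respective settings and LIN is the only other maximal class.

Endrullis and Moss [3] axiomatize reasoning with "all", "some" and "most". Theorem 1 shows that "all" and "most" together are NP-complete once both may be negated.

***Constraint satisfaction.*** Our theorems follow the model of Schaefer's [15]. Bodirsky, Hils and Krimkevitch [1] give a maximal tractable class of set constraints without cardinalities. Probabilistic satisfiability [5] and Boolean valued constraints [2] concern related linear conditions, but take probabilities or weights from the input.

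Three devices in our proofs are classical. Replacing sets by a chain is the construction behind the Lovász extension [11]. The averaging in Lemma 7 is a Følner argument [4]. Lemma 9 uses arcs on a circle, as in Katona's method [7] and in circular coloring [16]. The NP-completeness of 3-colorability is proved in [6].

## 7. Conclusions

We have classified the finite vocabularies of homogeneous atoms that contain inclusion, when atoms may be negated and complement is either absent or available as an atom. Without complement, a vocabulary with a numerical atom is hard for three joint reasons. It bounds a ratio from above, it bounds a ratio from below, and it prevents some sets from forming a chain.

The hypotheses matter. Without inclusion, the atom for "most" is governed by a simple condition on cycles [10], so the list of classes would change. Our proofs also do not cover atoms that mention the universe when $X=Y^c$ is unavailable, or atoms with additive constants.

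## A. Proofs

### A.1 Ratio Gadgets

**Lemma 6.** *Under the assumptions of Section 4, $\mathcal A$ has an upper gadget and a lower gadget.*

*Proof.* Crude bounds suffice. Suppose that a gadget $G(X,Y)$ on sets $O\subseteq X\subseteq Y$ implies $\|Y\|\le K\|X\|$ for some $K$, and has a model with $\|Y\|>\|X\|$. Let $C$ be the supremum of $\|Y\|/\|X\|$ over its models. It is rational, being the value of a linear program. Models can be scaled, and in the floating case $O$ can be enlarged. Hence $G(X,Y')\wedge Y\subseteq Y'$ is an upper gadget.

Similarly, a gadget that implies $\|Y\|\ge K\|X\|$ for some $K>1$, and has a model with $\|X\|>0$, yields a lower gadget.

**An atom of type 1.** Let $u\subset v$ have opposite signs. Substitute $Y$ on $u$, $X$ on $v\setminus u$, and $O$ elsewhere. The term becomes
$$\ell(u)(\|Y\|-\|X\|)+\ell(v)\|X\| ,$$
and the literals $\pm\ell\unrhd0$ give both gadgets.

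In the anchored case, the use of $O=\emptyset$ needs justification. If some numerical atom has $\ell([r])\ne0$, use that atom with $v=[r]$, so that $O$ does not occur. Otherwise some Boolean atom excludes the full pattern. Substituting one variable for all its arguments then defines $\emptyset$.

From now on there is no atom of type 1, so $O$ is available as a variable. All displayed variables in the upper gadgets below are required to contain $O$.

**The upper gadget for type 2.** By (1), there are $\rho>1$ and a gadget $E(X,W)$ that implies $|W\setminus X|\le\rho|X\setminus W|$. It therefore implies $\|W\|\le\rho\|X\|$.

The conjunction $E(X,W)\wedge E(W,Y)$ implies $\|Y\|\le\rho^2\|X\|$. This ratio is attained or approached with $X\subseteq Y$ and $W\setminus O$ disjoint from $Y$.

**The upper gadget when all numerical atoms have type 3.** Now (1) is a multiple of $|X|-|Y|$. With inclusion, it lets us express $|X|\le|Y|$. In the gadgets below, $X$ occurs only in such comparisons, so it can be placed inside $Y$.

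Take an atom outside MEET. For a nonzero pattern $v$, define a literal $L_v$ as follows. If the atom is Boolean, $L_v$ is the atom. If it is numerical, $L_v$ is $f\unrhd0$ with $f(v)<0$. In that case, $L_v$ implies that the elements with the sign of $v$ number at most those of the opposite sign.

Every pattern of the opposite sign has an index outside $v$, and so does every proper superset of $v$. In both cases, therefore, $L_v$ implies
$$\Big\|\bigcap_{i\in v}S_i\Big\|\le2\sum_{i\notin v}\|S_i\|.\tag{4}$$
The models below are understood up to a correction.

*(a) Suppose that $Z$ is not closed under $\cap$.* Let $w,w'$ be zero patterns with $v=w\cap w'$ nonzero. Impose $L_v$, the inclusions $Y\subseteq S_i$ for $i\in v$, and $\|S_i\|\le\|X\|$ for $i\notin v$.

By (4), this implies $\|Y\|\le2r\|X\|$. The vector $\delta_w+\delta_{w'}$ gives a model with $\|Y\|=2$ and $\|X\|=3/2$, so we have an upper gadget.

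We may now assume that $Z$ is closed under $\cap$. The atom is then numerical, since it is outside MEET.

*(b) Bounding an intersection.* By Lemma 5, $Z$ is not closed under $\cup$. Let $w,w'$ be zero patterns with $v=w\cup w'$ nonzero. Define $M(X_1,X_2,X)$ by $L_v$ and the conditions
$$X_1\subseteq S_i\ \ (i\in w),\qquad X_2\subseteq S_i\ \ (i\in w'),\qquad \|S_i\|\le\|X\|\ \ (i\notin v).$$
By (4), it implies $\|X_1\cap X_2\|\le2r\|X\|$.

It can be satisfied whenever $\|X_1\cap X_2\|<\|X\|$. To do so, give the patterns $w$, $w'$ and $[r]$ to $X_1\setminus X_2$, $X_2\setminus X_1$ and $X_1\cap X_2$, respectively.

*(c) Suppose that there are distinct minimal positive patterns $u,u'$.* Let $v$ be negative. Impose $L_v$ together with

- $Y\subseteq S_i$ for $i\in v$, and $M(Y,S_i,X)$ for $i\notin v$;
- $M(S_i,S_j,X)$ for all $i\notin v$ and $j\notin u\cap u'$.

The first conditions say that all but $O(\|X\|)$ of $Y\setminus O$ has pattern $v$. Every positive pattern contains some $i\notin v$ and some $j\notin u\cap u'$. The second conditions therefore bound the number of positive elements by $O(\|X\|)$. By $L_v$, we get $\|Y\|=O(\|X\|)$.

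For a model, take $\delta_u+\delta_{u'}+2\delta_v$. Let $Y\setminus O$ be the two units of pattern $v$, and let $\|X\|=3/2$. This gives an upper gadget.

The same argument applies to negative patterns. We may thus assume that there is a least positive pattern $A$ and a least negative pattern $B$.

*(d) Suppose that some zero pattern contains $A$ but not $B$.* Let $w$ be the least zero pattern containing $A$. Then $A\subsetneq w\subseteq A\cup B$ and $B\not\subseteq w$. Choose $j\in w\setminus A$ and $h\in B\setminus w$. Define $\Delta(Y,Y',X)$ by $L_A$ and the conditions
$$Y\subseteq S_i\ \ (i\in A),\qquad S_j\subseteq Y',\qquad \|S_h\|\le\|X\|.$$

An element of $Y\setminus Y'$ has a pattern that contains $A$ and omits $j$. Such a pattern is positive. Every negative pattern contains $h$. Hence $\Delta$ implies $|Y\setminus Y'|\le\|X\|$.

If $\|X\|=3/2$, then $\Delta$ can be satisfied when $Y'$ arises from $Y$ by replacing one unit outside $O$ with a new unit. Use the patterns $w$, $A$ and $B$ on $(Y\cap Y')\setminus O$, $Y\setminus Y'$ and $Y'\setminus Y$, respectively.

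Now the gadget
$$\Delta(Y,Y',X)\wedge\Delta(Y',Y'',X)\wedge M(Y,Y'',X)$$
implies $\|Y\|\le(2+2r)\|X\|$. It has a model with $\|Y\|=2$ and $\|X\|=3/2$, in which the two units of $Y$ are replaced one after the other. This gives an upper gadget. The same holds with $A$ and $B$ exchanged.

*(e) No case remains.* Otherwise the positive patterns would be exactly those containing $A$ but not $B$, and the negative patterns exactly those containing $B$ but not $A$. The term would be $k(|\bigcap_{A}S_i|-|\bigcap_{B}S_i|)$, and the atom would be in MEET.

**The lower gadget in the anchored case.** Here all numerical atoms have type 3, since a vocabulary with a type 2 atom was reduced to a floating one. So size comparisons are available.

Some Boolean atom excludes the full pattern. Impose it together with $S_i\subseteq Y$ and $|X|\le|S_i|$ for all $i$. No element lies in all $r$ sets, so $r|X|\le(r-1)|Y|$. Since $\bigcup Z=[r]$, there is a model with $X\ne\emptyset$.

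**The lower gadget in the floating case.** Replace each profile $\ell(u)$ by $\ell([r]\setminus u)$. The new vocabulary is complement-free and floating, contains inclusion, and has atoms of the same types. It is not contained in MEET, because $\mathcal A$ is not contained in JOIN. By the cases above, it has an upper gadget, with some constant $C$.

Complementing all sets inside a common superset exchanges the models of the two vocabularies. For $O\subseteq X\subseteq Y$, we thus obtain a gadget over $\mathcal A$ that implies $|Y\setminus O|\le C|Y\setminus X|$. Equivalently,
$$\|Y\|\ge\frac{C}{C-1}\,\|X\| .$$
A model of the upper gadget with ratio above 1 gives a model with $\|X\|>0$. ∎

### A.2 Thresholds Below One Half

**Lemma 9.** *With inclusion and $X=Y^c$, a gadget for a rational threshold $0<c<1/2$ makes satisfiability NP-hard.*

*Proof.* We reduce from 3-colorability. Fix $k$ with $1/(3k)<1-2c$. Let $m$ be a large multiple of $6k$, and put
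$$a=\lfloor cm\rfloor+1,\qquad g=m-2a,\qquad d=m/(6k).$$
For large $m$ we have $2d\le g$.

A *dial* is a family of variables $X_t$, for $t\in\mathbb Z_m$. Each carries the threshold gadget, and $X_t\cap X_{t'}=\emptyset$ whenever $t'-t\in[a,m-a]$. A *link* between two dials requires $X_t\cap X'_{t'}=\emptyset$ whenever $t'-t\in[a+d,m-a-d]$.

Use one dial for each of the $n$ vertices. For each edge $uv$, take the dial of $u$ and the dial of $v$ with its indices shifted by $m/2$. Join them by a path of $k$ links through fresh dials. Require the universe to be nonempty. Let $N$ be the number of dials, which does not depend on $m$.

Suppose that the graph has a coloring $\chi$ with values in $\mathbb Z_3$. Take the circle $\mathbb R/m\mathbb Z$ as the universe. A dial at position $\theta$ has $X_t=[t+\theta,t+\theta+a)$, and a link holds if the two positions differ by at most $d$. Put the dial of $v$ at $\chi(v)m/3$. The ends of each path are then at distance $m/6=kd$, so all links can be satisfied.

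Conversely, take a model. For an element and a dial, let $S$ be the set of $t$ for which $X_t$ contains the element. Suppose that $S$ is nonempty. Let $g_1,g_2,\dots$ be the numbers of missing residues between its consecutive members.

The set $S+[a,m-a]$ is disjoint from $S$ and has size $|S|+\sum_i\min(g_i,g)$. Therefore
$$2|S|+\sum_i\min(g_i,g)\le m.\tag{5}$$
Since $\sum_i g_i=m-|S|$, some $g_i$ is at least $g$. So (5) gives $|S|\le a$.

The average of $|S|$ over the universe is at least $cm\ge a-1$. Hence some element has $|S|\ge a-N$ on every dial simultaneously. Fix such an element.

By (5), when $g>2N$, all gaps but one have total length at most $2N$. On each dial, $S$ thus differs in $O(N)$ places from an interval of length $a$. Call the start of this interval the *reading* of the dial.

Consider linked dials with sets $S,S'$ and readings $s,s'$. The difference set $S'-S$ contains every residue within $a-O(N)$ of $s'-s$. The link makes it avoid the nonempty arc $[a+d,m-a-d]$. So $s$ and $s'$ are at circular distance at most $d+O(N)$.

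It follows that the readings of adjacent vertices are at distance at least $m/3-KN$, for a constant $K$.

Take $m$ to be a sufficiently large constant multiple of $nN$. We can then cut the circle into three arcs of length $m/3$ so that no vertex has its reading within $KN$ of a cut. Adjacent vertices have their readings in different arcs, which gives a proper coloring. ∎
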